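# On Minimizing Nonzero Variables or Violated Relations in Systems of Linear Inequalities: Conditional Hardness within n/polylog n

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two problems on systems of strict or nonstrict linear inequalities in $n$ real variables. MIN RVLS asks for a solution with the fewest nonzero variables, and MIN ULR for a vector violating the fewest inequalities. Amaldi and Kann excluded approximation within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. A recent theorem of Hair and Sahai excludes $n^{1-\varepsilon}$ unless P=NP.

We prove that, unless NP has randomized algorithms running in time $2^{N^\delta}$ for every $\delta>0$, there is a constant $c$ such that neither problem can be approximated within $n/\log^c n$. This is optimal up to the value of $c$, since the ratio $O(n/\log n)$ is attainable in randomized polynomial time. Assuming only that NP has no randomized quasi-polynomial algorithms, we exclude $n/2^{\log^\varepsilon n}$ for every $0<\varepsilon<1$. Both bounds extend to two problems on linear classifiers. Systems consisting only of equations are not covered.

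**Keywords:** Linear inequalities, sparse solutions, infeasible systems, approximability, lossless expanders, linear classifiers.

## 1 Introduction

Let $A\mathbf{x}\,\mathcal R\,\mathbf b$ be a system of $p$ linear relations with integer coefficients in $n$ real variables, where $\mathcal R\in\{=,\ge,>\}$. In MIN ULR$^{\mathcal R}$ one minimizes the number of relations violated by $\mathbf x$. In MIN RVLS$^{\mathcal R}$ the system is feasible and one minimizes the number of nonzero components of a solution. The versions with inequalities model the repair of infeasible linear programs, the training of perceptrons and the selection of features.

Arora, Babai, Stern and Sweedyk [2] showed that MIN ULR$^=$ is not approximable within $2^{\log^{1-\varepsilon}n}$, for any $\varepsilon>0$, unless NP has quasi-polynomial algorithms. Amaldi and Kann [1, Theorem 9] proved this bound for MIN RVLS with all three types of relations and derived the bound for MIN ULR from it. On the algorithmic side, Berman and Karpinski [3] gave a randomized $O(n/\log n)$ approximation for MIN ULR$^=$.

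Much of the later progress concerned lattices and codes. Dinur, Kindler, Raz and Safra [8] proved NP-hardness of the closest vector problem within $n^{\Omega(1/\log\log n)}$. Bhattiprolu, Guruswami, Lee and Ren [4] obtained nonapproximability results for the sparsest nonzero vector of a real subspace. In 2026 a report by OpenAI gave a polynomial factor for the binary nearest codeword problem, which Song raised to $n^{1-\varepsilon}$ (see the exposition [9]).

The strongest bound we know for the present problems comes from Hair and Sahai [11, Theorem 1.6]. They prove that, over every field, the minimum distance of a linear code of length $n$ is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$. Imposing $x_i=1$ for each $i$ in turn shows that MIN RVLS$^=$ has no such approximation unless P=NP. The versions with inequalities inherit this bound.

A factor $n^\varepsilon$ thus separates these lower bounds from the algorithms. For $\mathcal R\in\{\ge,>\}$ we reduce it to a power of $\log n$. We show that MIN RVLS$^{\mathcal R}$ and MIN ULR$^{\mathcal R}$ cannot be approximated

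- within $n/\log^c n$ for some constant $c$, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$;
- within $n/2^{\log^\varepsilon n}$ for any $0<\varepsilon<1$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{\mathrm{polylog}\,N})$.

Here BPTIME denotes bounded-error randomized time. The second assumption is the randomized form of the one in [1]. NP-hardness is not to be expected at these factors. For MIN RVLS the ratio $\lceil n/t\rceil$ is attainable with $2^t$ linear programs, so NP-hardness at a factor $n^{1-o(1)}$ would give subexponential algorithms for NP (compare [11, Observation 1.7]).

Several ingredients are known. Weighted tables linked by projections are the super-assignments of [8], and [11] follows their labels through maps with few collisions. We hash along a tree as Merkle does [13]; recursive constructions of expanders from random tables appear in [5]. We estimate weights from above as in the Count-Min sketch [7], and from below by means of a code, as in the point queries of [14]. The main new step, proposition 4, compares the two estimates through linear inequalities. It simulates distributions supported on $K$ labels with a number of variables that is linear in $K$ and only polylogarithmic in the number of possible labels.

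Section 2 collects two facts on hashing. Section 3 reduces 3-SAT to a labelling problem, and section 4 encodes that problem by inequalities. The nonapproximability theorem and the corresponding upper bounds are in section 5. Section 6 treats linear classifiers, and section 7 lists what remains open.

## 2 Expanding families of maps

Logarithms are to base 2, and $[B]=\{1,\dots,B\}$. We write $f\mu$ for the image of a distribution $\mu$ under a map $f$. The total variation distance is $\operatorname{dist}(\mu,\nu)=\frac12\|\mu-\nu\|_1$; applying a map does not increase it.

Approximation algorithms run in polynomial time and may be randomized, with success probability at least $9/10$. A ratio depending on $n$ is required only for sufficiently large $n$.

**Definition 1** Maps $h_1,\dots,h_D$ defined on a finite set $X$ are *$(K,\varepsilon)$-expanding* if
$$\sum_{s=1}^D|h_s(S)|\ge(1-\varepsilon)D|S|$$
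for every $S\subseteq X$ with $|S|\le K$.

This is the usual notion of a lossless expander, and the next two lemmas are standard.

**Lemma 1** *Let $h_1,\dots,h_D$ be $(K,\varepsilon)$-expanding, and let $f\ge0$ be supported on at most $K$ points of $X$. Then, with $\max\emptyset=0$,*
$$\frac1D\sum_s\sum_\tau\max\{f(x):h_s(x)=\tau\}\ \ge\ (1-\varepsilon)\sum_x f(x).$$
*If $f$ is a probability distribution, there are decoders $d_s$ with values in $X$ whose errors $\Pr_{x\sim f}[d_s(h_s(x))\ne x]$ have average at most $\varepsilon$.*

PROOF Apply definition 1 to $\{x:f(x)>\theta\}$ and integrate over $\theta>0$. For the second claim, let $d_s(\tau)$ maximize $f$ on $h_s^{-1}(\tau)$, choosing it arbitrarily if this set is empty. □

**Lemma 2** *Let $g_1,\dots,g_D$ map a set $X$ with $|X|\le2^m$ to finite sets. Suppose that $0<\varepsilon<1$, $\ell,t\ge1$,*
$$B\ge3\cdot2^\ell K/\varepsilon\qquad\text{and}\qquad D\ge(m+t)/(\varepsilon\ell).$$
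*Choose independently, for each $s$, a uniformly random map $\Gamma_s$ from the codomain of $g_s$ to $[B]$. With probability at least $1-2^{1-t}$, every $S\subseteq X$ with $|S|\le K$ satisfies*
$$\sum_s|\Gamma_s(g_s(S))|\ \ge\ \sum_s|g_s(S)|-\varepsilon D|S|.$$

PROOF Fix $S$ of size $j\ge1$. Reveal one by one the values $\Gamma_s(a)$ with $a\in g_s(S)$, of which there are at most $Dj$. Each repeats an earlier value of the same $\Gamma_s$ with conditional probability at most $K/B$. The probability of at least $i=\lceil\varepsilon Dj\rceil$ repetitions is therefore at most
$$\binom{Dj}{i}\Big(\frac KB\Big)^i\le\Big(\frac{eK}{\varepsilon B}\Big)^i\le2^{-\ell i}\le2^{-(m+t)j}.$$
There are at most $2^{mj}$ sets of size $j$, and $\sum_{j\ge1}2^{-tj}\le2^{1-t}$. □

## 3 Complexity of a labelling problem

**Definition 2** A *projection system* consists of disjoint nonempty finite sets called *registers*, whose elements are *labels*, and maps between distinct registers called *arrows*. A *consistent labelling* chooses one label in each register so that every arrow maps chosen label to chosen label. A *$(K,\eta)$-labelling* gives each register $A$ a probability distribution $\mu[A]$ on at most $K$ of its labels, so that
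$$\operatorname{dist}(\pi\mu[A],\mu[A'])\le\eta$$
for every arrow $\pi:A\to A'$.

In the next proposition, neither the number of registers nor the tolerance $\eta$ depends on $K$.

**Proposition 3** *Let $L\ge4$ be an integer, let $k$ be a power of two with $2\le k\le2^L$, and put $K=2^L$ and $\eta=1/(8k^5)$. Let $\phi$ be a 3-CNF formula with at most $kL$ variables. In randomized time $2^{O(L)}|\phi|^{O(1)}$ one can construct a projection system with $O(k^{17})$ registers and arrows, and $2^{O(L)}$ labels, such that with probability at least $9/10$:*

- *if $\phi$ is satisfiable, there is a consistent labelling;*
- *if there is a $(K,\eta)$-labelling, $\phi$ is satisfiable.*

PROOF Pad the variables and divide them into $k$ blocks of size $L$. Place the blocks at the leaves of a complete binary tree. For a node $v$, let $X_v$ be the set of assignments to the blocks below $v$. An inner node $v$ has children $v0,v1$, so that $X_v=X_{v0}\times X_{v1}$.

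*The maps.* Put
$$\varepsilon_0=\eta/k^2,\qquad D_0=2k/\varepsilon_0=16k^8,\qquad B_0=3\cdot2^LK/\varepsilon_0.$$
An *index* is either a *seed* $s\in[D_0]$ or one of the $k^3$ ordered *triples* of blocks. For each node $v$ and index $j$ we define a map $h_{v,j}:X_v\to\Sigma_{v,j}$.

At a leaf, $h_{v,j}$ is the identity if $j$ is a seed or a triple containing that block. Otherwise it maps everything to the empty assignment. At an inner node put $W_{v,j}=\Sigma_{v0,j}\times\Sigma_{v1,j}$ and
$$g_{v,j}(x_0,x_1)=(h_{v0,j}(x_0),h_{v1,j}(x_1)),\qquad h_{v,j}=\Gamma_{v,j}\circ g_{v,j}.$$
For a seed, $\Gamma_{v,j}$ is an independent uniformly random map from $W_{v,j}$ to $\Sigma_{v,j}=[B_0]$. For a triple it is concatenation, so that $h_{v,j}$ restricts an assignment to the blocks of $j$ below $v$.

Let $i_v\le k-1$ be the number of inner nodes in the subtree of $v$. We claim that with probability at least $9/10$ every family $(h_{v,s})_{s\in[D_0]}$ is $(K,i_v\varepsilon_0)$-expanding. This is clear at the leaves.

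Suppose it holds at the children of $v$, and let $x$ be uniform on a set $S\subseteq X_v$ of size at most $K$. Apply lemma 1 to each half of $x$. It follows that $x$ can be recovered from $g_{v,s}(x)$ with average error at most $(i_{v0}+i_{v1})\varepsilon_0$. Correctly recovered elements have distinct images, so $(g_{v,s})_s$ is $(K,(i_v-1)\varepsilon_0)$-expanding. Lemma 2 with $\varepsilon=\varepsilon_0$, $m=t=kL$ and $\ell=L$ now gives the claim at $v$, except with probability $2^{1-kL}$. Since $k2^{1-kL}<1/10$, the claim follows. Fix maps for which it holds.

*The system.* In the following list $s$ ranges over seeds and $j$ over indices. The registers are disjoint copies of the sets named.

1. Each node $v$ has registers $Y_{v,s,j}=\Sigma_{v,s}\times\Sigma_{v,j}$.
2. Each leaf $v$ has a register $X_v$, with arrows $(h_{v,s},h_{v,j}):X_v\to Y_{v,s,j}$.
3. Each inner node $v$ has registers $W_{v,j}$ and $Z_{v,s,j}=W_{v,s}\times W_{v,j}$. Five arrows leave $Z_{v,s,j}$. Four are the coordinate projections to $W_{v,s}$, $W_{v,j}$, $Y_{v0,s,j}$ and $Y_{v1,s,j}$. The fifth is $\Gamma_{v,s}\times\Gamma_{v,j}$, to $Y_{v,s,j}$.
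4. There is a register $\{0,1\}$, and a one-element register whose label is mapped to $1$. For the root $v$ and each triple $j$, an arrow $Y_{v,s,j}\to\{0,1\}$ evaluates, on the second coordinate, the conjunction of all clauses lying within the blocks of $j$.

There are $O(kD_0^2)=O(k^{17})$ registers and arrows. Every register has size $2^{O(L)}$ because $k\le2^L$. The sets $X_v$ of inner nodes are never listed, so the time bound holds. Evaluating the maps at a satisfying assignment gives a consistent labelling.

*Soundness.* Let $\mu$ be a $(K,\eta)$-labelling. Going up the tree, we define distributions $\nu_v$ on $X_v$ with support at most $K$.

Once $\nu_v$ is defined, take decoders $d_{v,s}$ for it from lemma 1. Call $s$ *bad at $v$* if the error of $d_{v,s}$ exceeds $\eta$. No seed is bad at a leaf. At an inner node the fraction of bad seeds is at most $(k-1)\varepsilon_0/\eta<1/k$. As there are $k-1$ inner nodes, at every stage some seed is bad at none of the nodes treated so far.

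Put $\eta_t=(7\cdot4^t-6)\eta$. For $v$ of height $t$ we ensure that
$$\operatorname{dist}\big(\mu[Y_{v,s,j}],\,(h_{v,s},h_{v,j})\nu_v\big)\le\eta_t\tag{1}$$
for every index $j$ and every seed $s$ that is bad at no proper descendant of $v$. At a leaf, $\nu_v=\mu[X_v]$ has this property.

Let $v$ have height $t\ge1$, and let $G\neq\emptyset$ be the set of seeds bad at no proper descendant of $v$. For $s\in G$ put
$$e_s=d_{v0,s}\times d_{v1,s}:W_{v,s}\to X_v,\qquad \nu^s=e_s\mu[W_{v,s}].$$
Fix $s\in G$ and an index $j$. Draw $(a,b)$ from $\mu[Z_{v,s,j}]$ and consider the event
$$(a,b)=(g_{v,s},g_{v,j})(e_s(a))\quad\text{and, if }j\in G,\quad e_j(b)=e_s(a).\tag{2}$$

This event is the conjunction of a condition on the left halves $(a_0,b_0)$ and one on the right halves. By (1) at $v0$, the law of $(a_0,b_0)$ is within $\eta+\eta_{t-1}$ of the law of $(h_{v0,s}(x),h_{v0,j}(x))$ with $x\sim\nu_{v0}$. For the latter pair the condition holds unless $d_{v0,s}$ fails to recover $x$, or $j\in G$ and $d_{v0,j}$ fails to recover $x$. These failures have total probability at most $2\eta$. The same holds on the right. Hence (2) fails with probability at most $\theta=2(\eta_{t-1}+3\eta)$.

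The law of $e_s(a)$ is within $\eta$ of $\nu^s$. If $j\in G$, the law of $e_j(b)$ is within $\eta$ of $\nu^j$. Consequently, for all $s,s'\in G$ and all indices $j$,
$$\operatorname{dist}\big(\mu[Z_{v,s,j}],(g_{v,s},g_{v,j})\nu^s\big)\le\theta+\eta,\qquad \operatorname{dist}(\nu^s,\nu^{s'})\le\theta+2\eta.$$
Choose any $s'\in G$ and set $\nu_v=\nu^{s'}$, which has support at most $K$. These two bounds and the arrow from $Z_{v,s,j}$ to $Y_{v,s,j}$ show that the left side of (1) is at most
$$2\theta+4\eta=4\eta_{t-1}+16\eta\le\eta_t.$$

At the root $4^t=k^2$. By (1) and the arrows in item 4, an assignment drawn from the root distribution violates a clause of a given triple with probability at most $\eta_t+2\eta\le7k^2\eta$. Every clause lies within some triple. So the assignment violates $\phi$ with probability at most $7k^5\eta<1$, and $\phi$ is satisfiable. □

## 4 Encoding labellings by linear inequalities

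One variable per label would be too many, since the number of labels is a large power of $K$. We let labels share variables and spend only inequalities on individual labels.

**Proposition 4** *Consider a projection system with at most $r$ registers and at most $r$ arrows. Suppose that $m\ge1$ is an integer, $r\le2^m$, and each register has at most $2^m$ labels. Let $K$ and $1/\eta$ be positive integers.*

*In randomized time polynomial in $2^m$, $K$ and $1/\eta$ one can construct a feasible system of nonstrict inequalities with integer coefficients in $n\ge K$ variables, an integer $w\ge1$, and a rational number*
$$\gamma=\Omega\big(n\eta^4/(r^3m^5)\big),$$
*such that with probability at least $9/10$:*

- *if there is a consistent labelling, some solution has at most $w$ nonzero variables;*
- *if some solution has fewer than $\gamma w$ nonzero variables, there is a $(K,\eta)$-labelling.*

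PROOF Call the given registers *original*. Add a new register $\{*\}$ and an arrow to it from each original register.

Next subdivide every arrow $\pi:A\to A'$. Give the labels of $A$ distinct $m$-bit names. Put $A_m=A$ and $A_0=A'$, and for $0<i<m$ introduce a new register
$$A_i=\{(\pi(a),\text{ first $i$ bits of the name of }a):a\in A\}.$$
Then $\pi$ is the composition of the natural maps $A_i\to A_{i-1}$, which we call *steps*. Under a step, each label has at most two preimages. A consistent labelling extends to all the new registers. There are now at most $M=2rm$ registers, and their union $U$ has size at most $2^{3m}$.

*Two families of maps.* Put
$$\varepsilon=\frac\eta5,\quad \beta=\frac\varepsilon{2M},\quad D=\frac{9m}\varepsilon,\quad B=\frac{6K}\varepsilon,\quad T=\frac{11m}\beta,\quad Q=\frac6\beta.$$
Choose independent uniformly random maps $h_1,\dots,h_D:U\to[B]$ and $g_1,\dots,g_T:U\to[Q]$.

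Apply lemma 2 to identity maps on $U$, with $\ell=1$ and $t=6m$. It shows that $(h_s)$ is $(K,\varepsilon)$-expanding except with probability $1/32$.

Two distinct labels agree under at least $\beta T$ of the $g_t$ with probability at most $(e/(\beta Q))^{\beta T}\le2^{-11m}$. There are at most $2^{6m}$ pairs. So, except with probability $1/32$,
$$|\{t:g_t(u)=g_t(u')\}|\le\beta T\qquad\text{for all }u\ne u'.\tag{3}$$
We prove both implications when these two properties hold.

*Variables.* Introduce

- $y(s,\tau,t,q)$ for $s\in[D]$, $\tau\in[B]$, $t\in[T]$ and $q\in[Q]$;
- $z(A,s,\tau)$ for each original register $A$, $s\in[D]$ and $\tau\in[B]$.

Let $n_0$ be their number. To guarantee feasibility, add variables $\xi_1,\dots,\xi_{n_0}$. Thus $K\le n=2n_0\le4DBTQ$.

The *cells* of a label $u$ are the variables $y(s,h_s(u),t,g_t(u))$ for all $s,t$. If $u$ belongs to an original register $A$, the variables $z(A,s,h_s(u))$ for all $s$ are also cells of $u$. Define the linear forms
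$$P_s(\tau)=\frac1T\sum_{t,q}y(s,\tau,t,q),\qquad
\lambda_s(u)=\frac1T\sum_t y(s,h_s(u),t,g_t(u))-\beta P_s(h_s(u)).$$
A cell of $u$ serves as an upper estimate of the weight of $u$, and $\lambda_s(u)$ as a lower estimate.

*Inequalities.* We require all variables to be nonnegative and all the $\xi_i$ to be equal. For every $s$ and every original register $A$ we require
$$\sum_\tau P_s(\tau)\le M,\qquad\sum_\tau z(A,s,\tau)\le1.\tag{4}$$
For every cell $\kappa$ of $*$ we require
$$\xi_1+\kappa\ge1.\tag{5}$$
Finally, take any step $\rho$, any label $b$ in its target register and any $s$. For every way of choosing one cell $\kappa_a$ of each $a\in\rho^{-1}(b)$, we require
$$\lambda_s(b)\le\sum_{a\in\rho^{-1}(b)}\kappa_a.\tag{6}$$

The sum in (6) has at most two terms, so the system has polynomial size. Multiplication by $T/\beta$ makes its coefficients integers. It is feasible: take every $\xi_i=1$ and all other variables zero.

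Set $w=2MDT$ and $\gamma=K/(4M)$. Then $\gamma w=DTK/2$, and
$$\frac n\gamma\le\frac{96\,DTQM}\varepsilon=O\Big(\frac{m^2M^3}{\varepsilon^4}\Big)=O\Big(\frac{r^3m^5}{\eta^4}\Big).$$

*Completeness.* Given a consistent labelling, set every $\xi_i=0$. Give each other variable the number of chosen labels of which it is a cell. At most $MDT+rD\le w$ variables are nonzero, and (4) and (5) hold.

A chosen label $u$ contributes nothing to $\lambda_s(b)$ if $h_s(u)\ne h_s(b)$. Otherwise it contributes
$$\frac{|\{t:g_t(u)=g_t(b)\}|}{T}-\beta.$$
By (3) this is nonpositive unless $u=b$. If $b$ is not chosen, we get $\lambda_s(b)\le0$. If $b$ is chosen, then $\lambda_s(b)\le1$, and some $a\in\rho^{-1}(b)$ is chosen, so that $\kappa_a\ge1$. In both cases (6) holds.

*Soundness.* Take a solution with fewer than $DTK/2$ nonzero variables. Since $n_0\ge DTK$, all the $\xi_i$ vanish. Let $f(u)$ be the smallest value of a cell of $u$, and let $S=\{u:f(u)>0\}$. For a set $E$ of labels write $f(E)=\sum_{u\in E}f(u)$.

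We have $|S|<K$. Indeed, a subset $S'\subseteq S$ of size $K$ would give at least
$$T\sum_s|h_s(S')|\ge(1-\varepsilon)DTK>DTK/2$$
distinct nonzero variables $y$.

Put $\psi(u)=\min_sP_s(h_s(u))$ for $u\in S$, and $\psi(u)=0$ otherwise. On the set $h_s^{-1}(\tau)$, the function $\psi$ is at most $P_s(\tau)$. On the same set, the restriction of $f$ to an original register $A$ is at most $z(A,s,\tau)$. Both functions are supported in $S$, so lemma 1 and (4) give
$$\sum_{u\in U}\psi(u)\le\frac M{1-\varepsilon}\le2M,\qquad f(A)\le\frac1{1-\varepsilon}\le1+2\varepsilon.\tag{7}$$

For $b\in S$, apply (6) with an $s$ attaining $\psi(b)$ and with a smallest cell of each $a$. Since $\lambda_s(b)\ge f(b)-\beta\psi(b)$, we obtain
$$f(b)\le f(\rho^{-1}(b))+\beta\psi(b).\tag{8}$$
For $b\notin S$ this inequality is trivial.

Now iterate (8) along the steps of an arrow $\pi:A\to A'$. For $b\in A'$, the difference $f(b)-f(\pi^{-1}(b))$ is at most $\beta$ times the sum of $\psi$ over those labels of $A_0,\dots,A_{m-1}$ that lead to $b$. These sets of labels are disjoint for different $b$. By (7),
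$$\sum_{b\in A'}\max\{0,\,f(b)-f(\pi^{-1}(b))\}\le2\beta M=\varepsilon.\tag{9}$$

Inequality (5) gives $f(*)\ge1$. Applying (9) to the arrow $A\to\{*\}$, we get $f(A)\ge1-\varepsilon$ for every original $A$. For an arrow between original registers, (7), (9) and the identity $|x|=2\max\{0,x\}-x$ then give
$$\sum_{b\in A'}|f(b)-f(\pi^{-1}(b))|\le2\varepsilon+f(A)-f(A')\le5\varepsilon.$$

Let $\mu[A]$ be the restriction of $f$ to $A$, divided by $f(A)$. Its support is smaller than $K$. The normalization moves it by $|1-f(A)|\le2\varepsilon$ in $\ell_1$ norm. Hence
$$\operatorname{dist}(\pi\mu[A],\mu[A'])\le9\varepsilon/2\le\eta,$$
and $\mu$ is a $(K,\eta)$-labelling. □

## 5 Approximability of MIN RVLS$^{\mathcal R}$ and MIN ULR$^{\mathcal R}$ with $\mathcal R\in\{\ge,>\}$

The next lemma follows propositions 3 and 5 of [1]. We include a proof because the number of variables must be preserved.

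**Lemma 5** *From an instance of* MIN RVLS$^\ge$ *one can construct in polynomial time instances of* MIN ULR$^\ge$, MIN RVLS$^>$ *and* MIN ULR$^>$ *with the same variables and the same optimum. In the two strict systems all right hand sides are nonzero.*

PROOF For MIN ULR$^\ge$, take $n+1$ copies of every given inequality, and add $x_i\ge0$ and $-x_i\ge0$ for every $i$. A solution of the given system violates one relation for each nonzero component. Any other vector violates more than $n$ relations.

To make either system strict, let $H\ge1$ bound the absolute values of its coefficients and right hand sides. Put $\Delta=(n+1)!\,H^{n+1}$ and $\zeta=1/((n+1)\Delta)$. Replace each $\mathbf a\mathbf x\ge b$ by $\mathbf a\mathbf x>b-\zeta$ and clear denominators. The new right hand sides are nonzero since $0<\zeta<1$.

It suffices to show that this replacement does not affect the feasibility of any subsystem $A'\mathbf x\ge\mathbf b'$ obtained by deleting rows and columns. A feasible subsystem clearly stays feasible. For an infeasible one, Farkas' lemma gives $\mathbf u\ge0$ with $\mathbf u^TA'=0$ and $\mathbf u^T\mathbf b'=1$. A basic solution $\mathbf u$ has at most $n+1$ nonzero entries, each at most $\Delta$ by Cramer's rule. A solution of the strict subsystem would then give $0>1-\zeta\sum_iu_i\ge0$, which is impossible. □

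**Theorem 6** *Let $\Pi$ be* MIN RVLS$^{\mathcal R}$ *or* MIN ULR$^{\mathcal R}$ *with $\mathcal R\in\{\ge,>\}$, and let $k,L,\phi$ be as in proposition 3. In randomized time $2^{O(L)}|\phi|^{O(1)}$ one can construct an instance of $\Pi$ with $n\ge2^L$ variables, an integer $w\ge1$, and a rational number*
$$\gamma=\Omega\big(n/(k^{71}L^5)\big),$$
*such that with probability at least $4/5$:*

- *if $\phi$ is satisfiable, the optimum is at most $w$;*
- *if $\phi$ is unsatisfiable, the optimum is at least $\gamma w$.*

PROOF Apply proposition 3. Then apply proposition 4 with $r=O(k^{17})$, $m=O(L)$, $K=2^L$ and $\eta=1/(8k^5)$, so that $r^3m^5/\eta^4=O(k^{71}L^5)$. Finish with lemma 5. □

We can now prove the main result.

**Theorem 7** *Let $\Pi$ be* MIN RVLS$^{\mathcal R}$ *or* MIN ULR$^{\mathcal R}$ *with $\mathcal R\in\{\ge,>\}$, and let $n$ be the number of variables.*

*(i) Let $0<\delta<1$. If $\Pi$ can be approximated within $n/\log^{71/\delta}n$, then* 3-SAT *on $N$ variables has a bounded-error randomized algorithm running in time $2^{O(N^\delta)}|\phi|^{O(1)}$.*

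*(ii) Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$, there is a constant $c$ such that $\Pi$ cannot be approximated within $n/\log^cn$.*

*(iii) Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{\mathrm{polylog}\,N})$, $\Pi$ cannot be approximated within $n/2^{\log^\varepsilon n}$ for any $0<\varepsilon<1$.*

PROOF Let $\phi$ have $N$ variables, with $N$ sufficiently large. We choose $L$ below and let $k$ be the least power of two with $kL\ge N$. Both choices of $L$ satisfy $L\ge4$, $2\le k\le2^L$ and $kL\le2N$.

Run the approximation algorithm on the instance of theorem 6, and accept if it returns a solution of value less than $\gamma w$. If its ratio is smaller than $\gamma$, this decides $\phi$ with probability at least $7/10$ in time $2^{O(L)}|\phi|^{O(1)}$.

For (i) take $L=\lceil N^\delta\rceil$. Then $n/\gamma=O(N^{71-66\delta})$, whereas $\log^{71/\delta}n\ge L^{71/\delta}\ge N^{71}$. So the ratio is smaller than $\gamma$.

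For (ii), suppose the ratio $n/\log^cn$ is attainable for every $c$. Then the conclusion of (i) holds for every $\delta$. Every language in NP reduces to 3-SAT with polynomial growth in size, so the stated inclusion follows.

For (iii) take $L=\lceil(72\log N)^{1/\varepsilon}\rceil$. Then $n/\gamma=O(N^{71})$, whereas $2^{\log^\varepsilon n}\ge2^{L^\varepsilon}\ge N^{72}$. Again the ratio is smaller than $\gamma$, and the running time is quasi-polynomial. □

Part (ii) is best possible apart from the exponent. For completeness we prove the upper bounds, which rest on known techniques. The second is the analogue of [3] for inequalities and uses the sampling argument of [6, 10].

**Proposition 8** *For $\mathcal R\in\{\ge,>\}$,* MIN RVLS$^{\mathcal R}$ *has a deterministic and* MIN ULR$^{\mathcal R}$ *a randomized approximation within $O(n/\log n)$.*

PROOF Let $\ell=\lfloor\log n\rfloor$. For MIN RVLS, divide the variables into $\ell$ groups of size at most $\lceil n/\ell\rceil$. With $2^\ell\le n$ linear programs, find a solution supported on the fewest groups. Their number is at most the optimum, so the ratio is at most $\lceil n/\ell\rceil$.

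For MIN ULR$^\ge$, first test feasibility. If the system is infeasible, we may assume the optimum $o\ge1$ known, by trying all values. Fix an optimal vector and call the inequalities it satisfies *good*. Sample each inequality independently with probability $\alpha=\ell/(\ell+o)$. If the sample is feasible, compute its solution of least Euclidean norm, which takes polynomial time [12].

With probability $(1+\ell/o)^{-o}\ge n^{-2}$ the sample contains only good inequalities. Condition on this event. For a good inequality $i$, let $q_i$ be the probability that $i$ is violated by the least-norm solution of the sample with $i$ left out.

By the optimality conditions and Carathéodory's theorem, a least-norm solution is determined by at most $n$ inequalities. So at most $n$ members of the sample change it when removed, and $\alpha\sum_iq_i\le n$. The expected number of good inequalities violated is thus $(1-\alpha)\sum_iq_i\le no/\ell$. By Markov's inequality, the best of $O(n^2)$ trials has ratio at most $1+2n/\ell$ with probability at least $9/10$.

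For MIN ULR$^>$, replace each $\mathbf a\mathbf x>b$ by $\mathbf a\mathbf x-bx_0\ge1$, and add $p+1$ copies of $x_0\ge1$. By scaling, the optimum is unchanged. An answer with $x_0\ge1$ yields the vector $\mathbf x/x_0$ at no greater cost. Any other answer costs more than $p$ and can be replaced by an arbitrary vector. □

## 6 Two special cases in linear classification

Consider a list of positive and negative examples in $\mathbb Q^n$, with repetitions allowed. Following the symmetric convention of [1, section 8], a pair $(\mathbf x,x_0)$ classifies a positive example $\mathbf a$ correctly if $\mathbf a\mathbf x>x_0$, and a negative one if $\mathbf a\mathbf x<x_0$. The first problem is to minimize the number of misclassified examples. The second, for separable examples, is to classify all of them correctly with the fewest nonzero components in $\mathbf x$.

**Corollary 9** *Theorem 7 holds for both problems, under the same assumptions, with $n$ the dimension of the examples.*

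PROOF We use observation 18 of [1]. Take the instance of MIN ULR$^>$ or MIN RVLS$^>$ from theorem 6. By lemma 5, each of its $p$ inequalities $\mathbf a\mathbf x>b$ has $b\ne0$. Create the example $\mathbf a/b$, positive if $b>0$ and negative otherwise. Add $p+1$ negative copies of the origin.

Every optimal classifier has $x_0>0$. It then misclassifies exactly the examples whose inequalities are violated by $\mathbf x/x_0$, and this vector has the same support as $\mathbf x$. Conversely, any vector $\mathbf x$ gives the classifier $(\mathbf x,1)$. So the optimum is preserved in both problems, and the proof of theorem 7 applies. □

## 7 Conclusions

Table 1 compares the bounds for MIN RVLS and MIN ULR with inequalities. Under the assumption in its last row, the ratio attainable in randomized polynomial time is determined up to a power of $\log n$.

| Excluded ratio | Assumption | Source |
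|---|---|---|
| $2^{\log^{1-\varepsilon}n}$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$ | [1, 2] |
| $n^{1-\varepsilon}$ | $\mathrm P\ne\mathrm{NP}$ | follows from [11] |
| $n/2^{\log^\varepsilon n}$ | $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{\mathrm{polylog}\,N})$ | theorem 7(iii) |
| $n/\log^cn$ for some $c$ | $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$ | theorem 7(ii) |

Table 1: Nonapproximability for $\mathcal R\in\{\ge,>\}$ in terms of the number $n$ of variables.

Our construction relies on nonnegativity and on having polynomially more inequalities than variables. It therefore gives no new bound for MIN RVLS$^=$ or MIN ULR$^=$, and no bound of the form $p/\mathrm{polylog}\,p$ in the number of relations. The reduction is randomized, and we have not tried to optimize the exponent $71/\delta$.

Three questions are left open here. Does theorem 7(ii) hold for equations? Can the reduction be made deterministic? Can every ratio $o(n/\log n)$ be excluded under a plausible worst-case assumption?
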